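\documentclass[a4paper,11pt,DIV=11,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Necessary and sufficient criteria for observability of analytic semigroups with exponential cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $-A$ generate a $C_0$-semigroup on a complex Banach space $X$, and let $C$ be a bounded observation operator. Gallaun, Seifert and Tautenhahn derived final state observability from an uncertainty relation and a dissipation estimate. We show that, for analytic semigroups, their uncertainty relation can be replaced by an estimate of the low frequencies in terms of the output on finite time intervals of arbitrary length. Observability still follows in every time $T>0$, with the same exponent in the cost. As a consequence, an analytic semigroup is observable with cost $\exp(K/T^\beta)$ for all $T\le1$ if and only if a quantitative Kalman rank condition holds, and if and only if an inequality for the resolvent on a real half-line holds. For bounded analytic semigroups this property passes from $A$ to $A^\alpha$, with an explicit new exponent, whenever $\alpha>\beta/(1+\beta)$ and $\alpha$ times the sectoriality angle of $A$ is less than $\pi/2$. We apply the criterion to partially observed strongly elliptic systems with constant coefficients in $L_p(\R^d)$, $1\le p<\infty$, and give the dual statement on null-controllability in reflexive spaces.
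\end{abstract}

\section{Introduction}
Throughout, $X$ and $Y$ are complex Banach spaces, $C\in\cL(X,Y)$, and $(S_t)_{t\ge0}$ is a $C_0$-semigroup on $X$ with generator $-A$. The system
\begin{equation}\label{eq:system}
 \dot x(t)=-Ax(t),\quad y(t)=Cx(t),\quad t\in(0,T],\qquad x(0)=x_0\in X,
\end{equation}
satisfies a \emph{final state observability estimate} in $L_r((0,T);Y)$ if $\norm{x(T)}\le C_{\mathrm{obs}}\norm{y}_{L_r((0,T);Y)}$ with a constant independent of $x_0$. We ask which pairs $(A,C)$ admit such an estimate with $C_{\mathrm{obs}}\le\exp(K/T^\beta)$ for small $T$.

The model case is the heat equation, for which $\beta=1$. On smooth bounded domains it is observable from every nonempty open set \cite{LR95,FI96}, and on $\R^d$ precisely from thick sets \cite{EV18,WWZZ19}.

The method of Lebeau and Robbiano \cite{LR95} obtains such results by splitting the state into a low frequency part $P_\lambda x$ and a remainder. The first is controlled by an uncertainty relation
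\begin{equation}\label{eq:oldUP}
 \norm{P_\lambda x}\le d_0\e^{d_1\lambda^{\gamma_1}}\norm{CP_\lambda x},
\end{equation}
and the second by a dissipation estimate. Hilbert space versions are found in \cite{Mil10,TT11,BP18,NTTV20}. Gallaun, Seifert and Tautenhahn \cite[Theorem~2.1]{GST20} established the criterion for Banach spaces and arbitrary bounded operators $P_\lambda$. It has since been extended to semigroups without strong continuity \cite{BGST-a} and to non-autonomous systems \cite{BGST-b}, and rates other than powers are treated in \cite{DM12,GMS22,Xie26}. The criterion is far from necessary. For instance, its hypotheses never hold if $Y$ has finite dimension and the operators $S_t$ have infinite rank.

In this paper we weaken the criterion until, for analytic semigroups, it becomes necessary. In Section~\ref{sec:abstract} we replace $\norm{CP_\lambda x}$ in \eqref{eq:oldUP} by the size of the output on an interval $[0,\tau_\lambda]$. For analytic semigroups the finite numbers $\tau_\lambda$ are arbitrary, and the exponent $\beta$ of \cite{GST20} is preserved. We then prove that an analytic semigroup is observable with cost $\exp(K/T^\beta)$ if and only if, for some $K$ and all $n\in\N$,
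\[
 \norm{x}\le K^n\Bigl(\sum_{j=0}^{n-1}n^{-\sigma j}\norm{CA^jx}+n^{-\sigma n}\norm{A^nx}\Bigr),
 \qquad x\in\dom(A^n),\quad \sigma=1+\frac1\beta .
\]
This condition involves neither the semigroup nor a frequency decomposition. We deduce a transference principle for fractional powers of sectorial operators. Section~\ref{sec:Lp} extends the thick set theorems of \cite{GST20} to elliptic systems of which only some components are observed. Section~\ref{sec:control} contains the dual result.

\section{Necessary and sufficient criteria for observability}\label{sec:abstract}
Fix $M\ge1$ and $\omega\in\R$ with $\norm{S_t}\le M\e^{\omega t}$, and put $\omega_+=\max\{\omega,0\}$. We call the semigroup \emph{analytic of angle} $\theta\in(0,\pi/2)$ if it extends holomorphically to $\Sigma_\theta=\{z\ne0:\lvert\arg z\rvert<\theta\}$ and is bounded on bounded subsets of $\Sigma_\theta$. In that case $\sup_{0<t\le1}\norm{tAS_t}<\infty$.

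\begin{theorem}\label{thm:main}
Let $\lambda^*\ge0$, $(P_\lambda)_{\lambda>\lambda^*}\subset\cL(X)$, and $d_0,d_1,d_2,d_3,\gamma_1,\gamma_2,\gamma_3,T_0>0$ with $\gamma_1<\gamma_2$. Put $\beta=\gamma_1\gamma_3/(\gamma_2-\gamma_1)$. Suppose that for all $x\in X$, $\lambda>\lambda^*$ and $t\in(0,T_0]$,
\begin{align}
 \norm{P_\lambda x}&\le d_0\e^{d_1\lambda^{\gamma_1}}q_\lambda(P_\lambda x),\label{eq:UP}\\
 \norm{(\id-P_\lambda)S_tx}&\le d_2\e^{-d_3\lambda^{\gamma_2}t^{\gamma_3}}\norm{x},\label{eq:DISS}
\end{align}
where one of the following holds.
\begin{enumerate}[(i)]
\item $q_\lambda(x)=\int\e^{-\omega s}\norm{CS_sx}\dd\mu_\lambda(s)$, with Borel probability measures $\mu_\lambda$ on $[0,d_4\lambda^{-\gamma_1/\beta}]$ and some $d_4\ge0$.
\item The semigroup is analytic of angle $\theta$, and $q_\lambda(x)=\sup_{0\le s\le\tau_\lambda}\e^{-\omega s}\norm{CS_sx}$ with arbitrary numbers $\tau_\lambda\in[0,\infty)$. In this case we set $d_4=0$.
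\end{enumerate}
Then there is $C_1>0$ such that for all $T>0$, $r\in[1,\infty]$ and $x\in X$,
\[
 \norm{S_Tx}\le\frac{C_1}{T^{1/r}}\exp\Bigl(\frac{C_2}{T^\beta}+\omega_+T\Bigr)\norm{CS_{(\cdot)}x}_{L_r((0,T);Y)},
\]
where $C_2=c\bigl((d_1^{\gamma_2}/d_3^{\gamma_1})^{1/(\gamma_2-\gamma_1)}+d_1d_4^\beta\bigr)$. The constant $c$ depends only on $\gamma_1,\gamma_2,\gamma_3$ and, in case (ii), on $\theta$.
\end{theorem}

The next theorem dispenses with the operators $P_\lambda$ and provides the converse.

\begin{theorem}\label{thm:iff}
Let $\beta>0$, $\sigma=1+1/\beta$, $r\in[1,\infty]$, and $\mu\ge1$ with $\mu>\omega$. Consider the following statements, each asserting the existence of a constant $K\ge1$.
\begin{enumerate}[(a)]
\item For all $T\in(0,1]$ and $x\in X$,
\[\norm{S_Tx}\le\e^{K/T^\beta}\norm{CS_{(\cdot)}x}_{L_r((0,T);Y)}.\]
\item For all $n\in\N$ and $x\in\dom(A^n)$,
\[\norm{x}\le K^n\Bigl(\sum_{j=0}^{n-1}n^{-\sigma j}\norm{CA^jx}+n^{-\sigma n}\norm{A^nx}\Bigr).\]
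\item For all $n\in\N$ and $x\in\dom(A^n)$,
\[\norm{x}\le K^n\Bigl(\sup_{s\ge\mu}\norm{sC(s+A)^{-1}x}+n^{-\sigma n}\norm{A^nx}\Bigr).\]
\item For every $n\in\N$ there is $\tau_n\in[0,\infty)$ such that for all $x\in\dom(A^n)$,
\[\norm{x}\le K^n\Bigl(\sup_{0\le s\le\tau_n}\e^{-\omega s}\norm{CS_sx}+n^{-\sigma n}\norm{A^nx}\Bigr).\]
\end{enumerate}
Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). If the semigroup is analytic, all four statements are equivalent.
\end{theorem}

For analytic semigroups (a) is therefore independent of $r$, and we say that $(A,C)$ is \emph{observable of order $\beta$} if it holds. For sectorial operators and their powers we follow \cite{Haa06}.

\begin{theorem}\label{thm:powers}
Let $A$ be densely defined and sectorial of angle $\varphi<\pi/2$. Let $\alpha>0$ with $\alpha\varphi<\pi/2$, and let $\sigma>\max\{1,1/\alpha\}$. Then $(A,C)$ is observable of order $1/(\sigma-1)$ if and only if $(A^\alpha,C)$ is observable of order $1/(\alpha\sigma-1)$.
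\end{theorem}

\begin{remark}\label{rem:main}
\begin{enumerate}[(a),wide]
\item Case (i) of Theorem~\ref{thm:main} with $\mu_\lambda=\delta_0$ has the hypotheses of \cite[Theorem~2.1]{GST20}. We recover the exponent $\beta$ and the dependence of $C_2$ on $d_1$ and $d_3$ obtained there. Unlike \cite{GST20}, we do not compute $C_1$ and $c$.

Those hypotheses imply, on letting $\lambda\to\infty$ in \eqref{eq:split} below, that $CS_tx=0$ forces $S_tx=0$ for $t\in(0,T_0]$. Thus they allow no cancellation in the output at any instant. Theorem~\ref{thm:main} has no such restriction, as Section~\ref{sec:Lp} illustrates.

\item We compare the results with earlier work. Time-averaged low frequency estimates appear in \cite{Mil10} and, in dual form, in \cite[Theorem~2.7]{Mar26}. There they are required for \emph{all small} times. Case (i) is a routine variant of this idea, which we include so that Theorem~\ref{thm:main} covers all $C_0$-semigroups. The new part is case (ii), where the estimate is needed on one interval only, whose length may even grow with $\lambda$ at any rate. In \cite{LR95,Lea10} an estimate on a fixed interval is also used, but for the elliptic evolution associated with $A$.

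Qualitative rank conditions in Banach spaces are classical \cite{Tri76}; they concern approximate controllability and observability. For self-adjoint generators, \cite{DM12} gives resolvent conditions that are necessary and others that are sufficient for final state observability. We are not aware of an earlier characterization of (a) in terms of $A$ and $C$ alone, even for self-adjoint $A$.

Fractional powers are treated in \cite{Mil06,Lea10} by means of spectral inequalities. Theorem~\ref{thm:powers} needs only the observability estimate, however it was obtained. In particular, for bounded analytic semigroups the cost $\e^{K/T}$ for $A$ yields the cost $\exp(K'/T^{1/(2\alpha-1)})$ for $A^\alpha$, $1/2<\alpha<1$. The threshold $1/2$ cannot be lowered \cite{MZ06}.

\item Analyticity cannot be omitted from case (ii) or from (d) $\Rightarrow$ (a). For the translation group on $L_2(\R/\mathbb Z)$, observed on an arc of length $1/2$, the hypotheses hold with $P_\lambda=\id$ and $\tau_\lambda=\tau_n=1/2$. However, observability fails for $T<1/2$.

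\item Our treatment is confined to autonomous systems and power rates. In those respects it does not contain the results of \cite{BGST-b,DM12,GMS22,Xie26}.
\end{enumerate}
\end{remark}

In the proofs, $K$ denotes constants that may change from line to line. They do not depend on the vectors, on $n$, on $\lambda$, or on the times $t$ and $T$. Constants denoted by $c$ depend only on the exponents, on $\theta$, and on the parameter $\kappa$ below. For bounded semigroups we write
\[
 G_T(x)=\sup_{0\le s\le T}\norm{CS_sx},\qquad G(x)=\sup_{s\ge0}\norm{CS_sx}.
\]
We begin with a form of Miller's telescoping lemma \cite{Mil10}.

\begin{lemma}\label{lem:iteration}
Let $b,\beta,\kappa,T>0$ with $bT^{-\beta}\ge1$, let $H\ge0$, and let $F\colon[0,T]\to[0,\infty)$ be bounded. If
\[
 F(s+t)\le\e^{\kappa bt^{-\beta}}H+\e^{-bt^{-\beta}}F(s)\qquad(s\ge0,\ 0<t\le T-s),
\]
then $F(T)\le\e^{cbT^{-\beta}}H$ with $c=c(\beta,\kappa)$.
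\end{lemma}
\begin{proof}
Put $\varepsilon=1/(\kappa+1)$, $q=(1+\varepsilon)^{-1/\beta}$ and $n_k=b((1-q)q^kT)^{-\beta}$. Then $n_k=n_0(1+\varepsilon)^k\ge1+k\varepsilon$ and $\sum_{l<k}n_l=(\kappa+1)(n_k-n_0)$. Iterating $F(q^kT)\le\e^{\kappa n_k}H+\e^{-n_k}F(q^{k+1}T)$ and using the boundedness of $F$, we get
\[
 F(T)\le H\e^{(\kappa+1)n_0}\sum_{k\ge0}\e^{-n_k}\le(\kappa+2)\e^{(\kappa+1)n_0}H\le\e^{2(\kappa+1)n_0}H.\qedhere
\]
\end{proof}

Taking $F(t)=\norm{S_tx}$ and $H=\int_0^T\norm{CS_sx}\dd s$, we see that the estimate
\begin{equation}\label{eq:weak}
 \norm{S_tx}\le\e^{\kappa bt^{-\beta}}\int_0^t\norm{CS_sx}\dd s+\e^{-bt^{-\beta}}\norm{x}\qquad(x\in X)
\end{equation}
for all small $t$ implies that there is $T_1\in(0,1]$ with
\begin{equation}\label{eq:strong}
 \norm{S_Tx}\le\e^{cbT^{-\beta}}\int_0^T\norm{CS_sx}\dd s\qquad(x\in X,\ 0<T\le T_1).
\end{equation}

The next lemma is the main step. It shortens the observation interval without changing $\beta$. Propagation of smallness in time is a known tool in this field, see \cite{WZ17}. Here we apply it to high order differences of the output, which gives a H\"older exponent independent of the distance of propagation.

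\begin{lemma}\label{lem:short}
Let the semigroup be analytic and bounded on $\Sigma_\theta$, with $\norm{S_t}\le K\e^{-t}$ for $t\ge0$. Let $b,\beta>0$, and suppose that
\begin{equation}\label{eq:long}
 \norm{S_tx}\le K\e^{bt^{-\beta}}G(x)\qquad(x\in X,\ t>0).
\end{equation}
Then $G(x)\le K\e^{cbT^{-\beta}}G_T(x)$ for all $x\in X$ and $T\in(0,1]$, with $c=c(\beta,\theta)$.
\end{lemma}
\begin{proof}
By \eqref{eq:long} there is $a\ge1$ such that, with $\Phi(T)=a+b(T/2)^{-\beta}$,
\begin{equation}\label{eq:sector}
 \norm{CS_zx}\le\e^{\Phi(T)}G(x)\qquad(x\in X,\ T>0,\ z\in T/2+\Sigma_\theta).
\end{equation}
Put $q=4^{1/\beta}$, $R=2q$, $\Lambda=6\e R$ and $Q=\Lambda^2/\sin\theta$. In Steps 1 to 3, $T>0$ is arbitrary.

\emph{Step 1: the output is largest either early or late.} The harmonic measure of the slit $[3/4,1]$ in $(1/2+\Sigma_\theta)\setminus[3/4,1]$ is positive and continuous, and it tends to $1$ at the slit. So it has a lower bound $\vartheta\in(0,1)$ on $(1,Q]$ that depends only on $\beta$ and $\theta$. Apply the two-constants theorem \cite[Section~4.3]{Ran95} to the subharmonic function $z\mapsto\ln\norm{CS_{Tz}x}$. By \eqref{eq:sector} this gives
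\[
 G_{QT}(x)\le G_T(x)^\vartheta\bigl(\e^{\Phi(T)}G(x)\bigr)^{1-\vartheta}.
\]
If $G(x)=G_{QT}(x)$, it follows that $G(x)\le\e^{\Phi(T)/\vartheta}G_T(x)$. Hence, in any case,
\begin{equation}\label{eq:dichotomy}
 G(x)\le\e^{\Phi(T)/\vartheta}G_T(x)+\sup_{s\ge QT}\norm{CS_sx}\qquad(x\in X).
\end{equation}

\emph{Step 2: differences.} Let $n\in\N$, $\delta=T/n$, $x_n=(S_\delta-\id)^nx$ and $y(z)=CS_zx$. Expanding the power gives $G_T(x_n)\le2^nG_{2T}(x)$. For $s\ge QT$ the disc around $s$ of radius $(QT/2)\sin\theta=\Lambda^2T/2$ lies in $T/2+\Sigma_\theta$. By Cauchy's estimate and $n!\le n^n$,
\[
 \norm{CS_sx_n}\le\delta^n\sup_{u\ge s}\norm{y^{(n)}(u)}\le(2/\Lambda^2)^n\e^{\Phi(T)}G(x).
\]
Now apply \eqref{eq:dichotomy} to $x_n$ in place of $x$:
\begin{equation}\label{eq:differences}
 G(x_n)\le\e^{\Phi(T)/\vartheta}\bigl(2^nG_{2T}(x)+(2/\Lambda^2)^nG(x)\bigr).
\end{equation}

\emph{Step 3: extrapolation.} Write $s\in[0,RT]$ as $s=u+k\delta$ with $0\le u<\delta$ and an integer $0\le k\le Rn$. We use Newton's formula
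\[
 w^k=\sum_{j=0}^{n-1}\binom kj(w-1)^j+\sum_{l=0}^{k-n}\binom{k-1-l}{n-1}w^l(w-1)^n
\]
with $w=S_\delta$. The coefficients of the second sum add up to $\binom kn$. For $j<n$ we have $\norm{CS_u(S_\delta-\id)^jx}\le2^jG_T(x)$. Moreover,
\[
 \sum_{j=0}^n2^j\binom kj\le\sum_{j=0}^n\frac{(2Rn)^j}{j!}\le(2\e R)^n.
\]
Therefore $G_{RT}(x)\le(2\e R)^n(G_T(x)+G(x_n))$, and \eqref{eq:differences} yields
\[
 G_{RT}(x)\le\e^{\Phi(T)/\vartheta}\bigl(\Lambda^nG_{2T}(x)+\Lambda^{-n}G(x)\bigr).
\]
This is also true for $n=0$. Choose the largest $n\ge0$ with $\Lambda^{2n}G_{2T}(x)\le G(x)$, or let $n\to\infty$ if $G_{2T}(x)=0$. The bracket is then at most $2\Lambda(G_{2T}(x)G(x))^{1/2}$. Replacing $T$ by $T/2$ and using $\Phi\ge1$, we obtain
\begin{equation}\label{eq:doubling}
 G_{qT}(x)^2\le\e^{c\Phi(T/2)}G_T(x)G(x).
\end{equation}

\emph{Step 4: iteration.} Exponential stability and \eqref{eq:long} with $t=1$ give $\norm{CS_sx}\le K\e^{-s}G(x)$ for $s\ge1$. So there is $\tau\ge1$ with $G_\tau=G$ on $X$. Let $T\le1$, normalize $G(x)=1$, and let $J\ge0$ be the least integer with $q^JT\ge\tau$. Then $2^J=q^{J\beta/2}\le2(\tau/T)^{\beta/2}$. Applying \eqref{eq:doubling} at the times $q^jT$, $0\le j<J$, we find
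\[
 -\ln G_T(x)\le c\sum_{j<J}2^j\Phi(q^jT/2)\le c\bigl(2a(\tau/T)^{\beta/2}+2\cdot4^\beta bT^{-\beta}\bigr).
\]
Since $2a(\tau/T)^{\beta/2}\le a^2\tau^\beta/b+bT^{-\beta}$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:key}
Let the semigroup be analytic of angle $\theta$ with $\norm{S_t}\le M$ for $t\ge0$, and let $b,\beta,\kappa>0$. Suppose that for every sufficiently small $t>0$ there is $\tau(t)\in[0,\infty)$ with
\begin{equation}\label{eq:weaklong}
 \norm{S_tx}\le\e^{\kappa bt^{-\beta}}G_{\tau(t)}(x)+\e^{-bt^{-\beta}}\norm{x}\qquad(x\in X).
\end{equation}
Then \eqref{eq:strong} holds for some $T_1\in(0,1]$ and $c=c(\beta,\kappa,\theta)$.
\end{proposition}
\begin{proof}
Let \eqref{eq:weaklong} hold on $(0,t_0]$, where $bt_0^{-\beta}\ge1$. Lemma~\ref{lem:iteration} with $H=G(x)$ gives
\begin{equation}\label{eq:G}
 \norm{S_tx}\le\e^{cbt^{-\beta}}G(x)\qquad(0<t\le t_0).
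\end{equation}
We first replace $G$ by $G_\tau$ with a fixed finite $\tau$. For $k\in\N$ put $\tau=(k+1)t_0+\tau(t_0)$. Apply \eqref{eq:weaklong} with $t=t_0$ to $S_{jt_0}x$ for $j=1,\dots,k$, and then use \eqref{eq:G}. This gives
\[
 \norm{S_{(k+1)t_0}x}\le KG_\tau(x)+\e^{-k}\norm{S_{t_0}x}\le KG_\tau(x)+K\e^{-k}G(x)
\]
with $K$ independent of $k$. On the other hand, $G(x)\le G_\tau(x)+M\norm{C}\norm{S_{(k+1)t_0}x}$. Fixing $k$ large, we conclude that $G\le KG_\tau$.

Choose $\nu\ge1$ such that $S^\nu_z=\e^{-\nu z}S_z$ is bounded on $\Sigma_\theta$, and let $G^\nu$, $G^\nu_T$ refer to this semigroup. Then $G\le K\e^{\nu\tau}G^\nu$. By \eqref{eq:G} and boundedness, $S^\nu$ satisfies \eqref{eq:long} with $cb$ in place of $b$. Lemma~\ref{lem:short} gives $G\le K\e^{cbt^{-\beta}}G^\nu_t\le K\e^{cbt^{-\beta}}G_t$ for $t\le1$. Together with \eqref{eq:G}, this shows that $\norm{S_tx}\le\e^{cbt^{-\beta}}G_t(x)$ for small $t$. Applied to $S_{t/2}x$ and the time $t/2$, it becomes
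\[
 \norm{S_tx}\le\e^{b't^{-\beta}}\sup_{t/2\le s\le t}\norm{CS_sx},\qquad b'=cb .
\]
On $[t/2,t]$ the function $s\mapsto CS_sx$ has Lipschitz constant at most $K_1\norm{x}/t$, for some $K_1\ge2$. So for $0<h\le t/2$ the supremum is at most
\[
 h^{-1}\int_0^t\norm{CS_sx}\dd s+K_1h\norm{x}/t.
\]
With $h=t\e^{-2b't^{-\beta}}/K_1$ we obtain \eqref{eq:weak} for small $t$, with $b'$ in place of $b$ and $\kappa=4$. This implies \eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By H\"older's inequality we may take $r=1$. Replacing $S_t$ by $\e^{-\omega t}S_t$, we may take $\omega=0$. This changes $d_2$ and accounts for the factor $\e^{\omega_+T}$. Now $q_\lambda$ is a seminorm with $q_\lambda(x)\le M\norm{C}\norm{x}$. Hence \eqref{eq:UP} and \eqref{eq:DISS} give, for $0<u\le T_0$,
\begin{equation}\label{eq:split}
\begin{aligned}
 \norm{S_ux}&\le d_0\e^{d_1\lambda^{\gamma_1}}\bigl(q_\lambda(S_ux)+q_\lambda((\id-P_\lambda)S_ux)\bigr)+\norm{(\id-P_\lambda)S_ux}\\
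 &\le d_0\e^{d_1\lambda^{\gamma_1}}q_\lambda(S_ux)+K\e^{d_1\lambda^{\gamma_1}-d_3\lambda^{\gamma_2}u^{\gamma_3}}\norm{x}.
\end{aligned}
\end{equation}
For small $t$ define $\lambda>\lambda^*$ by $d_3\lambda^{\gamma_2}(t/2)^{\gamma_3}=3d_1\lambda^{\gamma_1}$. Then $d_1\lambda^{\gamma_1}=bt^{-\beta}$, where
\[
 b=(3\cdot2^{\gamma_3})^{\gamma_1/(\gamma_2-\gamma_1)}(d_1^{\gamma_2}/d_3^{\gamma_1})^{1/(\gamma_2-\gamma_1)}.
\]
Thus
\begin{equation}\label{eq:onestep}
 \norm{S_ux}\le d_0\e^{bt^{-\beta}}q_\lambda(S_ux)+K\e^{-2bt^{-\beta}}\norm{x}\qquad(t/2\le u\le t).
\end{equation}

In case (ii) take $u=t$. Since $q_\lambda(S_tx)\le G_{t+\tau_\lambda}(x)$, we get \eqref{eq:weaklong} with $\kappa=2$ for small $t$, and Proposition~\ref{prop:key} applies.

In case (i), $\mu_\lambda$ is supported in $[0,\eta t]$ with $\eta=d_4(d_1/b)^{1/\beta}$. Put $t'=(1+\eta)t$. We use $\norm{S_{t'}x}\le M\norm{S_ux}$ and average \eqref{eq:onestep} over $u\in[t/2,t]$. By Fubini's theorem,
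\[
 \norm{S_{t'}x}\le\frac{2Md_0}{t}\e^{bt^{-\beta}}\int_0^{t'}\norm{CS_sx}\dd s+K\e^{-2bt^{-\beta}}\norm{x}.
\]
For small $t$ this gives \eqref{eq:weak} at time $t'$ with $\kappa=2$, where $b$ is replaced by $b(1+\eta)^\beta\le2^\beta(b+d_1d_4^\beta)$.

In both cases \eqref{eq:strong} holds with $C_2$ in place of $cb$. This proves the theorem for $T\le T_1\le1$. For $T>T_1$ and $1\le j\le\lfloor T/T_1\rfloor$ we have
\[
 \norm{S_Tx}\le M\norm{S_{jT_1}x}\le K\int_{(j-1)T_1}^{jT_1}\norm{CS_sx}\dd s .
\]
Averaging over $j$ gives $\norm{S_Tx}\le(K/T)\int_0^T\norm{CS_sx}\dd s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
(a) $\Rightarrow$ (b). Put $\delta=n^{-\sigma}$ and $T=n\delta\le1$, so that $T^{-\beta}=n$. Expanding $(w+(1-w))^{2n-1}$ gives
\[
 1=w^np_1(w)+(1-w)^np_2(w),
\]
where each $p_i$ has degree less than $n$ and the moduli of its coefficients sum to at most $8^n$. We insert $w=S_\delta$. Since $(\id-S_\delta)^nx=\int_{[0,\delta]^n}S_{u_1+\dots+u_n}A^nx\dd u$, we get
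\[
 \norm{x}\le K^n\bigl(\norm{S_Tx}+\delta^n\norm{A^nx}\bigr).
\]
By (a) and $T\le1$ we have $\norm{S_Tx}\le\e^{Kn}\sup_{s\le T}\norm{CS_sx}$. Finally, Taylor's formula and $T^j/j!\le\e^n\delta^j$ give
\[
 \sup_{s\le T}\norm{CS_sx}\le\e^n\Bigl(\sum_{j<n}\delta^j\norm{CA^jx}+K\delta^n\norm{A^nx}\Bigr).
\]

(b) $\Rightarrow$ (c). Let $s_k=1+k/n$ for $1\le k\le n$, and $\Pi(z)=\prod_k(1+z/s_k)$. For $j<n$ write $z^j\Pi(z)=p(z)+z^nh(z)$ with polynomials $p,h$ of degree less than $n$. Their coefficients are nonnegative and sum to $\Pi(1)\le2^n$, so $\lvert p(-s_k)\rvert,\lvert h(-s_k)\rvert\le4^n$. Furthermore,
\[
 \prod_{l\ne k}\Bigl\lvert1-\frac{s_k}{s_l}\Bigr\rvert\ge\frac{(k-1)!\,(n-k)!}{(2n)^{n-1}}\ge\frac{(n-1)!}{(4n)^{n-1}}\ge(4\e)^{-n}.
\]
The partial fraction decompositions of $p/\Pi$ and $h/\Pi$ therefore give
\[
 z^j=\sum_{k=1}^n\frac{a_k+b_kz^n}{1+z/s_k},\qquad\lvert a_k\rvert,\lvert b_k\rvert\le(16\e)^n.
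\]
Substitute $A/(\mu n^\sigma)$ for $z$, and apply both sides to $x\in\dom(A^n)$. Each factor $(1+z/s_k)^{-1}$ becomes $s(s+A)^{-1}$ for some $s\ge\mu$, and these operators are uniformly bounded. Hence
\[
 n^{-\sigma j}\norm{CA^jx}\le K^n\Bigl(\sup_{s\ge\mu}\norm{sC(s+A)^{-1}x}+n^{-\sigma n}\norm{A^nx}\Bigr),
\]
which we insert into (b).

(c) $\Rightarrow$ (d). For $s\ge\mu$ and $\tau\ge0$, the Laplace representation of the resolvent gives
\[
 \norm{sC(s+A)^{-1}x}\le\frac{s}{s-\omega}\Bigl(\sup_{t\le\tau}\e^{-\omega t}\norm{CS_tx}+M\norm{C}\e^{-(\mu-\omega)\tau}\norm{x}\Bigr).
\]
The factor $s/(s-\omega)$ is bounded. For $\tau=\tau_n$ large, the last term is absorbed by the left-hand side of (c).

(d) $\Rightarrow$ (a) for analytic semigroups. Let $\hat S_t=\e^{-\omega t}S_t$, and let $\hat G$ refer to $\hat S$. For $t\le1$ we have $\norm{A^n\hat S_t}\le\norm{A\hat S_{t/n}}^n\le(Kn/t)^n$. Applying (d) to $\hat S_tx$, we obtain, with some $K_1>1$,
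\begin{equation}\label{eq:choose-n}
 \norm{\hat S_tx}\le K_1^n\hat G_{t+\tau_n}(x)+\bigl(K_1n^{-1/\beta}/t\bigr)^n\norm{x}.
\end{equation}
Take $b=(\e K_1)^\beta$ and $n=\lceil bt^{-\beta}\rceil\le2bt^{-\beta}$. Then \eqref{eq:weaklong} holds for $\hat S$ with $\kappa=2\ln K_1$. Proposition~\ref{prop:key} gives (a) for $r=1$ and $T\le T_1$. The range $T_1<T\le1$ follows from $\norm{S_Tx}\le K\norm{S_{T_1}x}$, and the other values of $r$ from H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
Put $\tilde A=A^\alpha$. We use the following facts from \cite[Chapters~2 and~3]{Haa06}. The operator $\tilde A$ is densely defined and sectorial of angle $\alpha\varphi$, and $\tilde A^{1/\alpha}=A$. The semigroup $\tilde S_t=\e^{-t\tilde A}$ is bounded and analytic, with $\norm{A\tilde S_t}\le Kt^{-1/\alpha}$. Finally, the composition rule $f(A)=(f(\zeta^{1/\alpha}))(\tilde A)$ holds for $f(z)=s/(s+z)$, $s>0$.

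The statement is symmetric under $(A,\alpha,\sigma)\mapsto(\tilde A,1/\alpha,\alpha\sigma)$. So we assume that $(A,C)$ is observable of order $1/(\sigma-1)$. Then Theorem~\ref{thm:iff}(c) holds with $\omega=0$ and $\mu=1$. We shall bound the resolvent term there by the output of $\tilde S$.

Choose $\alpha\varphi<\psi_0<\psi<\min\{\pi/2,\alpha\pi\}$, and let $g(\zeta)=(1+\zeta^{1/\alpha})^{-1}-(1+\zeta)^{-1}$. This function is holomorphic on a sector larger than $\Sigma_\psi$, and it decays like a power at $0$ and at $\infty$. For $\nu\ge1$ and $\varepsilon\ge0$ define
\[
 R_{\nu,\varepsilon}=\nu(\nu+\varepsilon+\tilde A)^{-1}+\frac1{2\pi\mathrm i}\int_{\partial\Sigma_\psi}g(\zeta/\nu)(\zeta-\varepsilon-\tilde A)^{-1}\dd\zeta .
\]
By the composition rule, $R_{s^\alpha,0}=s(s+A)^{-1}$. For $\lvert\arg\zeta\rvert\ge\psi_0$ we have $\lvert\zeta-\varepsilon\rvert\ge\lvert\zeta\rvert\sin\psi_0$, and hence $\norm{\zeta(\zeta-\varepsilon-\tilde A)^{-1}}\le K$ uniformly in $\varepsilon$. By the resolvent identity,
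\[
 \norm{(\zeta-\varepsilon-\tilde A)^{-1}-(\zeta-\tilde A)^{-1}}\le K\lvert\zeta\rvert^{-1}\min\{1,\varepsilon/\lvert\zeta\rvert\}.
\]
Substituting $\zeta=\nu\zeta'$ and using dominated convergence, we see that
\[
 \eta(\varepsilon):=\sup_{\nu\ge1}\norm{R_{\nu,\varepsilon}-R_{\nu,0}}\to0\qquad(\varepsilon\to0).
\]

Let $H_\varepsilon(x)=\sup_{t\ge0}\e^{-\varepsilon t}\norm{C\tilde S_tx}$. The holomorphic function $\zeta\mapsto\zeta C(\zeta-\varepsilon-\tilde A)^{-1}x$ is bounded by $K\norm{x}$ for $\lvert\arg\zeta\rvert\ge\psi_0$. On the negative axis it is bounded by $H_\varepsilon(x)\le K\norm{x}$, by the Laplace representation. The three lines theorem in the variable $\log\zeta$ bounds it on $\partial\Sigma_\psi$ by $KH_\varepsilon(x)^\vartheta\norm{x}^{1-\vartheta}$, where $\vartheta=(\psi-\psi_0)/(\pi-\psi_0)$. Therefore
\[
 \sup_{s\ge1}\norm{sC(s+A)^{-1}x}\le KH_\varepsilon(x)^\vartheta\norm{x}^{1-\vartheta}+\norm{C}\eta(\varepsilon)\norm{x},
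\]
with $K$ independent of $\varepsilon$. Insert this into (c), and choose $\varepsilon=\varepsilon_n>0$ so small that the term containing $\eta(\varepsilon_n)$ is absorbed. Young's inequality then gives
\[
 \norm{x}\le K^n\bigl(H_{\varepsilon_n}(x)+n^{-\sigma n}\norm{A^nx}\bigr)\qquad(x\in\dom(A^n)).
\]
Let $\tilde G$ refer to $\tilde S$. Since $H_{\varepsilon_n}(x)\le\tilde G_\tau(x)+K\e^{-\varepsilon_n\tau}\norm{x}$, we may replace $H_{\varepsilon_n}$ by $\tilde G_{\tau_n}$ for a sufficiently large finite $\tau_n$.

Apply the resulting inequality to $\tilde S_tx$, and use $\norm{A^n\tilde S_t}\le K^n(n/t)^{n/\alpha}$. With $\tilde\beta=1/(\alpha\sigma-1)$ and some $K_1>1$, we get
\[
 \norm{\tilde S_tx}\le K_1^n\tilde G_{t+\tau_n}(x)+\bigl(K_1n^{-1/\tilde\beta}/t\bigr)^{n/\alpha}\norm{x}.
\]
For $b=(\e^\alpha K_1)^{\tilde\beta}$ and $n=\lceil bt^{-\tilde\beta}\rceil$ this gives \eqref{eq:weaklong} for $\tilde S$ with exponent $\tilde\beta$. We conclude as after \eqref{eq:choose-n}.
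\end{proof}

\section{Sharp conditions for observability of elliptic systems in $L_p(\R^d)$}\label{sec:Lp}
Let $1\le p<\infty$ and $X=L_p(\R^d;\C^N)$. Let $a\colon\R^d\to\C^{N\times N}$ be a polynomial of degree $m\ge2$ that is strongly elliptic: for some $a_0>0$ and $a_1\ge0$,
\[
 \operatorname{Re}\langle a(\xi)v,v\rangle\ge(a_0\lvert\xi\rvert^m-a_1)\lvert v\rvert^2\qquad(\xi\in\R^d,\ v\in\C^N).
\]
We write $g(D)$ for the Fourier multiplier with symbol $g$, and put $S_t=\e^{-ta(D)}$. For $\Gamma\in\C^{k\times N}$ and a measurable set $E\subset\R^d$, let $Y=L_p(E;\C^k)$ and $Cf=(\Gamma f)|_E$. The \emph{Kalman matrix} $\cK(\xi)\in\C^{kN\times N}$ has the block rows $\Gamma a(\xi)^j$, $0\le j<N$.

For $\rho\in(0,1]$ and $L\in(0,\infty)^d$, the set $E$ is \emph{$(\rho,L)$-thick} if it fills at least the proportion $\rho$ of every translate of $\prod_i(0,L_i)$. It is \emph{thick} if this holds for some $\rho$ and $L$. We need Kovrijkine's form of the Logvinenko--Sereda theorem \cite{Kov01}, as quoted in \cite[Section~3]{GST20}. There is a universal constant $K_0\ge2$ such that
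\begin{equation}\label{eq:LS}
 \norm{g}_{L_p(\R^d)}\le(K_0^d/\rho)^{K_0(d+2\lambda\lvert L\rvert_1)}\norm{g}_{L_p(E)}
\end{equation}
whenever $E$ is $(\rho,L)$-thick and $g$ is a Schwartz function with Fourier support in $[-\lambda,\lambda]^d$.

\begin{theorem}\label{thm:systems}
Let $r\in[1,\infty]$ and $T>0$. In the above setting, \eqref{eq:system} satisfies a final state observability estimate in $L_r((0,T);Y)$ if and only if $E$ is thick and $\cK(\xi)$ has rank $N$ for every $\xi\in\R^d$. If the rank condition holds and $E$ is $(\rho,L)$-thick, one can take
\[
 C_{\mathrm{obs}}=\frac{C_1}{T^{1/r}}\exp\Bigl(\frac{D_0\,(\lvert L\rvert_1\ln(K_0^d/\rho))^{m/(m-1)}}{T^{1/(m-1)}}+\omega_+T\Bigr).
\]
Here $D_0$ depends only on $a$ and $p$, and $C_1$ is independent of $T$ and $r$.
\end{theorem}

\begin{remark}
The scalar case is due to \cite{GST20,BGST-a}. Rank conditions at each frequency are familiar for coupled parabolic systems in $L_2$ on bounded domains; see \cite{ABDG09,LZ19,CL26}.

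If $\ker\Gamma\ne\{0\}$, the hypotheses of \cite[Theorem~2.1]{GST20} fail for \emph{every} family $(P_\lambda)$. Indeed, a nonzero Schwartz function with compact Fourier support and values in $\ker\Gamma$ lies in $\ker C$ and in the range of every $S_t$. Now use Remark~\ref{rem:main}(a).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:systems}]
The norm of $g(D)$ in $L_p$ is invariant under dilations of $g$. By Young's inequality it is at most $K\max_{\lvert\iota\rvert\le d+1}\norm{\partial^\iota g}_{L_1}$.

For $t\in(0,1]$ the polynomials $\tilde a_t(\xi)=ta(t^{-1/m}\xi)$ have uniformly bounded coefficients and satisfy the same ellipticity condition as $a$. Duhamel's formula therefore gives
\[
 \lvert\partial^\iota\e^{-\tilde a_t(\xi)}\rvert\le K_\iota\e^{-a_0\lvert\xi\rvert^m/2}.
\]
Consequently $S_t$ and $ta(D)S_t$ are uniformly bounded for $t\in(0,1]$. So $(S_t)$ is an analytic $C_0$-semigroup, and $A=a(D)$ on Schwartz functions.

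Let $\chi\in C_c^\infty(B(0,1))$ equal $1$ on $B(0,1/2)$, and put $P_\lambda=\chi(D/\lambda)$ for $\lambda>1$. Up to a dilation, $(\id-P_\lambda)S_t$ has the symbol $(1-\chi(\xi/R))\e^{-\tilde a_t(\xi)}$ with $R=\lambda t^{1/m}$. For $R\ge1$ the above bounds give the norm estimate $K\e^{-a_0R^m/2^{m+2}}$. For $R<1$ the same estimate follows from uniform boundedness. Thus \eqref{eq:DISS} holds with $T_0=1$, $\gamma_2=m$, $\gamma_3=1$ and $d_3=a_0/2^{m+2}$.

\emph{Sufficiency.} The polynomial $\det(\cK^*\cK)$ is positive on $\R^d$. By the Tarski--Seidenberg theorem it is bounded below by $K^{-1}(1+\lvert\xi\rvert)^{-K}$; see \cite[Appendix~A.2]{Hor83}. Hence the left inverse $(\cK^*\cK)^{-1}\cK^*$ and its derivatives grow at most polynomially.

Let $f$ be a Schwartz function with Fourier support in $B(0,\lambda)$. Cutting off the symbols with $\chi(\xi/(2\lambda))$, we get
\[
 \norm{f}\le K\lambda^K\max_{j<N}\norm{\Gamma A^jf}_{L_p(\R^d)},\qquad\max_{j\le N}\norm{A^jf}\le K\lambda^K\norm{f}.
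\]
Put $\ell=\lvert L\rvert_1\ln(K_0^d/\rho)>0$. Applying \eqref{eq:LS} to each component gives
\[
 \norm{f}\le\Theta\max_{j<N}\norm{CA^jf},\qquad\Theta=K\lambda^K\e^{2K_0\ell\lambda}.
\]
For $h\in(0,1]$ and $j<N$, the vector $h^{-j}(\id-S_h)^jf$ is an average of $S_sA^jf$ over $s\in[0,jh]$. It thus differs from $A^jf$ by at most $Kh\lambda^K\norm{f}$. Take $h=(K\lambda^K\Theta)^{-1}$ with $K$ large enough to absorb this error. Then
\[
 \norm{f}\le2^N\Theta h^{1-N}\sup_{s\le N}\norm{CS_sf}\le d_0\e^{3NK_0\ell\lambda}\sup_{s\le N}\e^{-\omega s}\norm{CS_sf}
\]
for a suitable $d_0$. By density, \eqref{eq:UP} holds with $\gamma_1=1$, $d_1=3NK_0\ell$ and $\tau_\lambda=N$. Theorem~\ref{thm:main}(ii) yields the asserted bound.

\emph{Necessity.} Suppose that $\cK(\xi_0)v=0$ with $v\ne0$. By the Cayley--Hamilton theorem, $\Gamma\e^{-ta(\xi_0)}v=0$ for all $t$. Let $\phi\ne0$ have Fourier transform in $C_c^\infty$, and put $f_\varepsilon(x)=\varepsilon^{d/p}\phi(\varepsilon x)\e^{\mathrm i\xi_0\cdot x}v$. By scaling,
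\[
 \norm{S_tf_\varepsilon-\e^{-ta(\xi_0)}f_\varepsilon}=\norm{(\e^{-ta(\xi_0+\varepsilon D)}-\e^{-ta(\xi_0)})\phi v}\to0
\]
as $\varepsilon\to0$, uniformly for $t\in[0,T]$. So the outputs tend to $0$ uniformly, while $\norm{S_Tf_\varepsilon}$ has a positive limit. Hence observability fails.

If $E$ is not thick, we use translates, as in \cite{EV18,GST20}. There are points $x_n$ with $\lvert E\cap B(x_n,n)\rvert<1/n$. Multiplication by $\mathbf 1_{E-x_n}$ then tends to $0$ strongly in $L_p$, hence uniformly on the compact set $\{\Gamma S_tf:0\le t\le T\}$. If $S_Tf\ne0$, the functions $f(\cdot-x_n)$ violate every observability estimate.
\end{proof}

\section{Null-controllability and control costs}\label{sec:control}
Let $X$ and $U$ be reflexive, $B\in\cL(U,X)$ and $r\in(1,\infty]$. For the system $\dot x=-Ax+Bu$, the \emph{control cost} $C_T\in[0,\infty]$ is the infimum of all $K$ such that every $x_0\in X$ can be steered to $0$ at time $T$ by a control with $\norm{u}_{L_r((0,T);U)}\le K\norm{x_0}$. In finite dimensions, Kalman's condition states that every vector is a sum of terms $A^jBu_j$. The following is its counterpart for analytic semigroups.

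\begin{corollary}
Let the semigroup be analytic, $\beta>0$ and $\sigma=1+1/\beta$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is $K$ such that $C_T\le\e^{K/T^\beta}$ for all $T\in(0,1]$.
\item There is $K$ such that, for every $n\in\N$, every $x\in X$ can be written as
\[
 x=\sum_{j=0}^{n-1}A^jBu_j+A^nz,\qquad\norm{u_j}\le K^nn^{-\sigma j}\norm{x},\quad\norm{z}\le K^nn^{-\sigma n}\norm{x},
\]
with $u_j\in U$ and $z\in X$. The identity is understood by testing against $\dom((A')^n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $F\in\cL(X)$, and let $\Psi$ be a linear map from a subspace $W\subset X'$ to a normed space $V$. By the Hahn--Banach theorem, $\norm{F'x'}\le K\norm{\Psi x'}$ holds on $W$ if and only if for every $x\in X$ there is $v\in V'$ with $\norm{v}\le K\norm{x}$ and $\langle Fx,x'\rangle=\langle v,\Psi x'\rangle$ for all $x'\in W$.

First take $F=S_T$, $W=X'$, $\Psi x'=B'S'_{(\cdot)}x'$ and $V=L_{r'}((0,T);U')$, where $1/r+1/r'=1$. Since $V'=L_r((0,T);U)$, we obtain the well-known fact (cf.\ \cite{Vie05}) that $C_T$ is the best observability constant of $(A',B')$ in $L_{r'}$.

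Next take $F=\id$, $W=\dom((A')^n)$, and
\[
 \Psi x'=\bigl((n^{-\sigma j}B'(A')^jx')_{j<n},\ n^{-\sigma n}(A')^nx'\bigr)
\]
in $V=(U')^n\times X'$ with the sum norm. This shows that (b) is equivalent to Theorem~\ref{thm:iff}(b) for $(A',B')$. As $X$ is reflexive, $(S_t')$ is an analytic $C_0$-semigroup, and Theorem~\ref{thm:iff} completes the proof.
\end{proof}

\end{document}
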